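# On the hardness of making decision structures modular by adding arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision structure selects an action by following the values its actions return. Adding an arc for a value that an action never returns changes no selection, but can make the structure more modular. Biggar, Zamani and Shames asked how to add such arcs so as to minimise *essential complexity*, which equals 1 exactly for generalised Behavior Trees. We study this question for structures with $n$ nodes and $k$ return values. For every fixed $0<\varepsilon<1$, with $k$ part of the input, it is NP-hard to distinguish a minimum of 1 from a minimum above $n^{1-\varepsilon}$. Under the Strong Exponential Time Hypothesis, the distinction cannot be made in time $O(n^{k-1/\varepsilon-10})$ for any fixed $k\ge 1/\varepsilon+11$. Both bounds hold when each action has at most two possible return values besides Running, in which case the minimum never exceeds $n$. We also give an algorithm that decides whether essential complexity at most $c$ is attainable in time $O(k\,n^{k+\min(c,k)+3})$. Thus the problem is polynomial for fixed $k$, and under the same hypothesis the best exponent for each fixed $c$ is $k$ up to an additive constant.

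## 1 Introduction

A modular controller can be read, reused and verified one part at a time. Modularity, however, belongs to the description of a controller. Two descriptions may make identical decisions while only one of them divides into simple parts. A designer who is handed the other would like a tool that finds the better one.

Biggar, Zamani and Shames [1] made modularity precise for reactive control. Their *decision structures* generalise Decision Trees, Behavior Trees (BTs) and generalised Behavior Trees with $k$ return values ($k$-BTs). They decompose a structure into *modules*, and define its *essential complexity* from the most complicated step of the decomposition. They compute this measure in time $O(n^2k)$, and show that it is 1 precisely for the $k$-BTs.

They also observe that the measure is sensitive to arcs that are never followed. Their final drone controller is a 3-BT only because it has arcs for two values that its landing action cannot return [1, Remark 11]. They leave open how such arcs should be added to minimise essential complexity [1, Section 9].

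In this paper we show that, under standard assumptions, their efficient algorithms do not extend to this problem. We call any result of adding such arcs a *completion*. We construct structures which either have a completion that is a $k$-BT, or have no completion of essential complexity at most $n^{1-\varepsilon}$. Telling which is NP-hard when $k$ is unbounded. Under the Strong Exponential Time Hypothesis (SETH), it takes time $n^{k-O(1/\varepsilon)}$ for large fixed $k$.

This exponent is essentially the right one. We describe optimal completions in terms of sets of nodes that we call *regions*, and obtain an algorithm which finds a $k$-BT completion, if one exists, in time $O(k\,n^{k+4})$. For fixed $k$, including the case $k=2$ of ordinary BTs, it finds an optimal completion in polynomial time.

In summary, recognising a $k$-BT takes quadratic time for every fixed $k$. Recognising a structure that can be completed to one costs, under SETH and up to a fixed polynomial, a factor of $n$ for each return value.

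Section 2 discusses earlier work and Section 3 gives definitions. Section 4 introduces completions and regions and states the upper bound. Section 5 presents the lower bounds, Section 6 gives examples, and Section 7 concludes. The algorithm and most proofs are in the Appendix.

## 2 Related Work and Contributions

Decision structures, their modules and their essential complexity come from [1], which adapts McCabe's measure for programs [2]. The $k$-BTs were introduced in [3]. Colledanchise and Ögren [4] translate Decision Trees to BTs when the leaf actions always return Running. As noted in [1], this translation is an instance of arc addition. We know of no earlier algorithm or hardness result for the general problem. It differs from restructuring by copying nodes, as in [5], because a completion keeps the node set fixed.

Our problem resembles the *sandwich problems* of Golumbic, Kaplan and Shamir [6], in which optional edges are added to bring a graph into a given class. The undirected counterpart of a $k$-BT is a cograph, that is, a graph which modular decomposition breaks down completely. The sandwich problem for cographs is polynomial [6], so here decision structures behave differently from graphs.

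The closest earlier hardness results concern *feasible register assignment*. There the nodes of an acyclic graph are assigned to registers, and must be ordered so that no register holds two live values. Sethi [7] proved this NP-complete, and Bodlaender et al. [8] proved it hard for every level of the W-hierarchy. We use return values much as they use registers. Their results concern linear orders, whereas a module decomposition can hide a conflict inside a nested module or pass over it in one large quotient. Our construction controls both possibilities, and also gives an approximation gap and a nearly exact exponent.

Our intermediate problem on words is a variant of *shuffle product*, which van Bevern et al. [9] proved W[2]-hard and applied to scheduling. Splitting the variables of a formula into groups to obtain SETH bounds is due to Williams [10] and Pătraşcu and Williams [11]. Our algorithm is a dynamic program over small separators, in the tradition of [12].

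## 3 Preliminaries

### 3.1 Decision structures and modules

Fix a set $\Lambda$ of $k$ *return values*. A *decision structure* $Y$ is a finite acyclic directed graph with one source and no parallel arcs. Its arcs are labelled from $\Lambda$, and the arcs out of each node have distinct labels. We write $N(Y)$ for its node set and $Y[X]$ for an induced subgraph.

Each node carries an action, which returns either a value in $\Lambda$ or *Running*. Execution starts at the source and repeatedly follows the arc labelled by the value returned. When there is no such arc, the current node is selected.

**Definition 3.1** ([1]). A non-empty set $X\subseteq N(Y)$ is a *module* if:

- $Y[X]$ has a unique source, and every arc entering $X$ ends there;
- whenever an $r$-arc leaves $X$ for a node $y$, every node of $X$ has an $r$-arc into $X\cup\{y\}$.

A subset of a module $X$ is a module of $Y$ if and only if it is a module of $Y[X]$ [1, Lemma 6.14]. We need one further property.

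**Lemma 3.2.** *If two modules intersect, their intersection and their union are modules.*

### 3.2 Essential complexity

A structure with $a$ arcs, $s$ sinks and $n$ nodes has *cyclomatic complexity* $a+s-n+1$ [1, Lemma 6.20]. This equals
$$1+\sum_v \max(\operatorname{outdeg}(v)-1,\,0).$$

**Definition 3.3.** A *hierarchy* is a rooted tree of sets of nodes. Its root is the whole node set, its leaves are the singletons, and every non-leaf member is partitioned by its two or more children. In a hierarchy of modules, the *quotient at $X$* is $Y[X]$ with each child of $X$ contracted to a node. The *width* is the largest cyclomatic complexity of a quotient, or 1 if there is none.

The module decomposition of [1] is a hierarchy of modules with the following property: at each non-leaf member $X$, either the children are maximal proper modules of $Y[X]$, or the quotient is a path. The essential complexity of $Y$ is defined there as its width.

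**Lemma 3.4.** *Any hierarchy of modules with this property has the least width among all hierarchies of modules of $Y$.*

We therefore take $\operatorname{ess}(Y)$ to be this least width. It is 1 exactly when $Y$ is structurally equivalent to a $k$-BT [1, Theorem 6.23]. Indeed, the subtrees of a $k$-BT form a hierarchy whose quotients are paths. Conversely, a path quotient with children $X_1,X_2,\dots$ and labels $r_1,r_2,\dots$ corresponds to the tree $X_1 *_{r_1}(X_2 *_{r_2}\cdots)$, where $*_r$ runs its right operand when its left operand returns $r$.

*Remark 1 (Choice of decomposition).* We do not rely on uniqueness of the decomposition. Its statement in [1, Lemma 6.11] needs to allow path quotients with a single arc. For example, take $\mathbf s$-arcs $a\to b\to c\to d$ and an $\mathbf f$-arc $a\to c$. The maximal modules $\{a,b,c\}$ and $\{c,d\}$ overlap, but no quotient by modules is a path with two or more arcs.

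### 3.3 Complexity assumptions

The Exponential Time Hypothesis (ETH) says that, for some $\gamma>0$, 3-SAT on $\nu$ variables has no $O(2^{\gamma\nu})$ algorithm. SETH says that for every $\gamma<1$ there is a clause width for which satisfiability has no $O(2^{\gamma\nu})$ algorithm [13].

Deciding whether a graph $G$ has a dominating set of size at most $m$ is NP-hard, and W[2]-hard with parameter $m$. Under ETH it cannot be done in time $f(m)|G|^{o(m)}$ for any computable $f$ [14, Chapters 13–14].

## 4 Completions of decision structures

### 4.1 Completions

To say which arcs may be added, we record what each action can return.

**Definition 4.1.** An *annotated structure* is a decision structure $Z$ with a set $\rho(v)\subseteq\Lambda$ of *possible values* for each node $v$, containing the labels of the arcs out of $v$. A *completion* is a decision structure obtained from $Z$ by adding arcs, where each new arc out of $v$ has a label in $\Lambda\setminus\rho(v)$. We write $\operatorname{ess}^*(Z)$ for the least essential complexity of a completion.

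Allowing arbitrary rewiring would give nothing more.

**Lemma 4.2.** *A decision structure $Y$ on $N(Z)$ is a completion of $Z$ if and only if $Y$ and $Z$ select the same node whenever each node $v$ returns Running or a value in $\rho(v)$.*

### 4.2 Regions

For $r\in\rho(v)$, let $\delta(v,r)$ be the head of the $r$-arc out of $v$ in $Z$. If there is no such arc, let $\delta(v,r)=\bot$, a symbol that is not a node.

**Definition 4.3.** A non-empty set $X\subseteq N(Z)$ is a *region* if:

- **(R1)** it has a node, its *entry*, such that every other node of $X$ has at least one predecessor and has all its predecessors in $X$;
- **(R2)** for each $r$, the set $\{\delta(v,r): v\in X,\ r\in\rho(v)\}\setminus X$ has at most one element, called the *$r$-exit* of $X$;
- **(R3)** no node is the exit of $X$ for two different values.

Singletons and $N(Z)$ are regions. By (R1), every path from the source to a node of $X$ passes through the entry and then stays in $X$.

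For regions $C\subset X$, let $\deg_X(C)$ be the number of exits of $C$ that lie in $X$. In a hierarchy of regions, the *cost* of a member $X$ is
$$1+\sum_{C\text{ child of }X}\max(\deg_X(C)-1,\,0),$$
and the *width* is the largest cost.

**Theorem 4.4.** *For every annotated structure $Z$, $\operatorname{ess}^*(Z)$ is the least width of a hierarchy of regions of $Z$.*

This removes the added arcs from the problem. Both the algorithm and the lower bounds work with regions of the original structure.

### 4.3 Finding an optimal completion

A region is determined by its entry and at most $k$ exit nodes, so there are at most $n^{k+1}$ regions. A best partition of one region into others can be found by dynamic programming on the dominator tree.

**Theorem 4.5.** *Let $Z$ be an annotated structure with $n$ nodes and $k$ return values, and let $c\ge1$ be an integer. In time $O(k\,n^{k+\min(c,k)+3})$ one can decide whether $\operatorname{ess}^*(Z)\le c$, and if so construct a completion with essential complexity at most $c$.*

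In particular, for every fixed $k$ an optimal completion can be found in polynomial time.

## 5 Lower bounds for completion

We first turn a covering problem on sets into one on words, and then build a decision structure from the words.

### 5.1 Covering a word

**Definition 5.1.** Words $w_1,\dots,w_M$ *cover* a word $U$ if each position of $U$ can be assigned to one of the words, so that the letters assigned to $w_i$, read in order, form a subsequence of $w_i$.

**Lemma 5.2.** *Suppose we are given $m$ lists, each of $B^q$ subsets of $\{1,\dots,d\}$. In time polynomial in the size of the output, one can construct words $U,w_1,\dots,w_{m+1}$ over $q+3$ letters such that the $w_i$ cover $U$ if and only if one set can be chosen from each list with union $\{1,\dots,d\}$. Their lengths satisfy*
$$|U|\le 2qmB+3md,\qquad \sum_i|w_i|\le m(3d+1)B^q+(mB)^q.$$

The word $U$ selects each set by a $q$-digit address, so it can be much shorter than the lists. We will stretch each letter of $U$ by a large factor while hardly increasing the total size. This is how we obtain the gap and the exponent together.

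### 5.2 From words to decision structures

Let $U,w_1,\dots,w_M$ be words over an alphabet $\Sigma$, with $U$ non-empty, and let $t\ge1$. We build an annotated structure $Z$ whose return values are the letters of $\Sigma$, the *parking values* $\pi_0,\dots,\pi_M$, and three values $\mathbf 0,\mathbf 1,\mathbf h$.

Every node except the source has a *colour*, and each arc is labelled by the colour of its head. The set $\rho(v)$ consists of the labels of the arcs out of $v$.

**The clock.** The clock has nodes $u_0,\dots,u_L$ and *hooks* $h_0,\dots,h_{L-1}$, with arcs
$$u_j\to h_j\to u_{j+1}\quad(0\le j<L),\qquad u_j\to u_{j+2}\quad(0\le j\le L-2).$$
The source is $u_0$. Hooks have colour $\mathbf h$, and $u_j$ has colour $j\bmod 2$ for $j\ge1$.

**The tracks.** A *track* is a directed path of new nodes, specified by its sequence of colours. One hook *opens* it by an arc to its first node, and a later hook *closes* it by an arc to its last node. There are $M+1$ *long tracks*:

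- for each word $w_i=x_1x_2\cdots x_p$, track $i$ has colours $\pi_i\,x_1\,\pi_i\,x_2\cdots x_p\,\pi_i$;
- the *filler* has colours $(\pi_0\pi_1\cdots\pi_M)^{|U|}\pi_0$.

The remaining tracks have one node each and are called *locks*. They are grouped into $2|U|$ *stages*. Write $U[s]$ for the $s$-th letter of $U$. Stage $2s-1$ has one lock of each colour in $\{\pi_0\}\cup(\Sigma\setminus\{U[s]\})$. Stage $2s$ has one lock of each colour in $\Sigma$.

**The schedule.** The hooks are used in order, each for at most one track:

1. The first $M+1$ hooks open the long tracks.
2. For each stage in turn, $|\Sigma|$ hooks open its locks, $t+2$ hooks are *idle*, and $|\Sigma|$ hooks close its locks.
3. The last $M+1$ hooks close the long tracks.

Thus $L=2(M+1)+2|U|(2|\Sigma|+t+2)$. The result is a decision structure in which every out-degree is at most two.

Call a set of nodes *closed* if it contains $u_0$ and all predecessors of its members. A node outside it is *waiting* if it has a predecessor inside. Since $\bot$ never occurs in $Z$, Definition 4.3 immediately gives the following.

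**Lemma 5.3.** *A set containing $u_0$ is a region if and only if it is closed and its waiting nodes have distinct colours.*

The clock forces any hierarchy of small width to stop inside every stage.

**Lemma 5.4.** *A hierarchy of regions of width at most $t$ has closed members $X_1\subset\dots\subset X_{2|U|}$ such that $X_\sigma$ contains every hook before the idle hooks of stage $\sigma$, and no hook after them.*

In stage $2s-1$ the value $\pi_0$ is locked, so the filler must borrow some $\pi_i$. Track $i$ must then wait at a letter, and the only letter available is $U[s]$. In this way a hierarchy describes a covering of $U$.

**Theorem 5.5.** *The structure $Z$ has $k=|\Sigma|+M+4$ return values and $O\big(\sum_i|w_i|+|U|(t+M+|\Sigma|)\big)$ nodes. If $w_1,\dots,w_M$ cover $U$, then $\operatorname{ess}^*(Z)=1$. Otherwise $\operatorname{ess}^*(Z)>t$.*

### 5.3 The main bounds

Both theorems below hold even when $|\rho(v)|\le2$ for every node.

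**Theorem 5.6.** *Fix $0<\varepsilon<1$. Consider the problem of distinguishing $\operatorname{ess}^*(Z)=1$ from $\operatorname{ess}^*(Z)>n^{1-\varepsilon}$, where $Z$ has $n$ nodes and $k$ return values.*

1. *With $k$ part of the input, it is NP-hard.*
2. *It is W[2]-hard with parameter $k$. Under ETH it has no $f(k)\,n^{o(k)}$ algorithm for any computable $f$.*
3. *Under SETH it has no $O(n^{k-1/\varepsilon-10})$ algorithm for any fixed $k\ge1/\varepsilon+11$.*

On these instances $\operatorname{ess}(Z)\le n$, so adding no arcs at all comes within a factor $n$ of the optimum. Unless P = NP, no polynomial-time algorithm improves that guarantee by a factor $n^\varepsilon$.

For a constant threshold, the loss in the exponent is smaller.

**Theorem 5.7.** *Fix integers $c\ge1$ and $k\ge11$, and a real $\eta>0$. Under SETH, no $O(n^{k-9-\eta})$ algorithm decides whether $\operatorname{ess}^*(Z)\le c$.*

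With Theorem 4.5, this places the best exponent for $k$-BT completion between $k-9$ and $k+4$, assuming SETH.

## 6 Illustrative Examples

Consider the structure of [1, Figure 6], which is not equivalent to a BT. It has $\mathbf s$-arcs $a\to d$ and $c\to d$, and $\mathbf f$-arcs $a\to b$, $b\to c$, $c\to e$ and $d\to e$. If $b$ never returns $\mathbf s$, we may add an $\mathbf s$-arc $b\to d$. The result is the BT $((a\ ?\ b\ ?\ c)\to d)\ ?\ e$.

If instead $b$ can return $\mathbf s$, then $\{a,b\}$, $\{b,c\}$ and $\{a,b,c\}$ all violate (R2), with candidate $\mathbf s$-exits $d$ and $\bot$. The only proper region with more than one node is $\{a,b,c,d\}$, and $\operatorname{ess}^*=2$.

It may seem safe to add any arc that creates a module, as the arc $b\to d$ did. The smallest case of our construction shows, with no complexity assumption, that it is not.

**Proposition 6.1.** *For every $t\ge1$ there is an annotated structure with six return values, $4t+33$ nodes and $\operatorname{ess}^*=1$ with the following property. A single added arc creates a new module, but every completion containing that arc has essential complexity greater than $t$.*

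*Proof.* Take $\Sigma=\{\mathtt a\}$, $M=1$ and $U=w_1=\mathtt a$. There are $4t+25$ clock nodes and 8 track nodes, and $\operatorname{ess}^*=1$ by Theorem 5.5.

The filler has nodes $f_1,f_2,f_3$ with colours $\pi_0,\pi_1,\pi_0$. Adding a $\pi_0$-arc $f_1\to f_3$ makes $\{f_1,f_2\}$ a module. Treat this arc as part of the structure, adding $\pi_0$ to $\rho(f_1)$. Lemmas 5.3 and 5.4 still hold with the same proofs.

In a hierarchy of width at most $t$, the member $X_1$ would have the lock of colour $\pi_0$ waiting. It would also have $f_1$ or $f_3$ waiting, contrary to Lemma 5.3. Theorem 4.4 completes the proof. ∎

## 7 Conclusions and future work

We have shown that the difficulty of minimising essential complexity by adding arcs is governed by the total number $k$ of return values. The problem is polynomial for fixed $k$, and NP-hard to approximate within $n^{1-\varepsilon}$ in general. Under SETH, each fixed threshold has exponent $k$ up to an additive constant.

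Two questions remain. When the threshold is part of the input, our upper bound has exponent $2k+3$, while our lower bound has exponent $k-9$. We have not closed this gap. Our lower bounds also say nothing about $k=2$ or $k=3$, where a nearly linear algorithm would be useful in design tools.

## A Algorithms

A node $u$ *dominates* $v$ if every path from the source to $v$ contains $u$. For a node $v$ other than the source, $\operatorname{idom}(v)$ is its last dominator before $v$ itself. The map $\operatorname{idom}$ is the parent map of the *dominator tree*.

**Algorithm 1.** *Input:* an annotated structure $Z$ and a threshold $c$.

1. Compute the dominator tree.
2. For each node $e$ and each set $F$ of at most $k$ other nodes, form the set of nodes reachable from $e$ while avoiding $F$. Keep it if it is a region. Mark all singletons.
3. For each remaining region $X$, in order of increasing size:
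   - For each $u\in X$ and each set $F$ of at most $\min(c,k)$ other nodes of $X$, form the set reachable from $u$ in $Z[X]$ while avoiding $F$. Call it a *candidate* if it is a marked region properly contained in $X$.
   - For $u\in X$ in reverse topological order, compute
   $$g(u)=\min_{C}\Big(\max(\deg_X(C)-1,0)+\sum_{v\in X\setminus C,\ \operatorname{idom}(v)\in C}g(v)\Big),$$
   where $C$ ranges over candidates with entry $u$, and an empty minimum is $\infty$.
   - Mark $X$ if its entry $e$ satisfies $1+g(e)\le c$.
4. Accept if $N(Z)$ is marked.

## B Proofs

### B.1 Section 3 proofs

We use three consequences of Definition 3.1 and acyclicity. A path that leaves a module never returns to it. If an $r$-arc leaves a module for $y$, then following $r$-arcs from any node of the module leads to $y$. Finally, every sink of the subgraph induced by that module has an $r$-arc to $y$.

**Proof of Lemma 3.2.** Let $A$ and $B$ be intersecting modules of $Y$, with sources $a$ and $b$. A path from the source of $Y$ to a common node passes through both $a$ and $b$. By symmetry assume that $a$ comes no later than $b$, so $b\in A$.

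Every node of $A\cap B$ other than $b$ is the source of neither module. It therefore has predecessors, all in $A\cap B$. Likewise, every node of $A\cup B$ other than $a$ has predecessors, all in $A\cup B$. This gives the first module condition for both sets.

Suppose an $r$-arc goes from $x\in A\cap B$ to $y\notin A\cap B$. Say $y\notin A$, as the other case is symmetric. Every node of $A\cap B$ then has an $r$-arc into $A\cup\{y\}$. If one of these ended at $y'\in A\setminus B$, following $r$-arcs from $x\in B$ would lead to $y'$. That path would leave $A$ at $y$ and return, which is impossible. So $A\cap B$ is a module.

For the union we may assume $B\not\subseteq A$. Some arc then goes from $A$ to a node $y\in B\setminus A$. A sink $x$ of $Y[A]$ has an arc to $y$, and $y\ne b$, so $x\in B$. Now let an $r$-arc leave $A\cup B$ for $z$.

- If its tail is in $A$, then $x$ has an $r$-arc to $z$. This arc leaves both modules, so every node of $A\cup B$ has an $r$-arc into $A\cup B\cup\{z\}$.
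- If its tail is in $B$, every node of $B$ has an $r$-arc into $B\cup\{z\}$. The one out of $x$ leaves $A$, so every node of $A$ has an $r$-arc into $A\cup B\cup\{z\}$. ∎

**Proof of Lemma 3.4.** Let $K$ be a member of the given hierarchy whose quotient is not a path. Its children $K_1,\dots,K_p$ are maximal proper modules of $Y[K]$.

We first show that a module $C$ meeting two children, say $K_1$ and $K_2$, contains $K$. By Lemma 3.2, $A=C\cap K$ and $A\cup K_1$ are modules. Maximality of $K_1$ gives $A\cup K_1=K$. Hence $A$ properly contains $K_2$, and so $A=K$.

Now take any hierarchy of modules, and let $X$ be its smallest member containing $K$. Each child of $X$ meets at most one $K_i$. Choose a sink $x_i$ of each $Y[K_i]$. If $K_i$ has out-degree $d_i$ in the quotient at $K$, then $x_i$ has arcs into $d_i$ other sets $K_j$.

The children of $X$ containing $x_1,\dots,x_p$ are therefore distinct, and have out-degrees at least $d_1,\dots,d_p$. So the quotient at $X$ has cyclomatic complexity at least that of the quotient at $K$. ∎

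### B.2 Section 4 proofs

**Proof of Lemma 4.2.** A completion has the same source as $Z$, and its new arcs are never followed. This gives one direction.

Conversely, letting every node return Running shows that $Y$ and $Z$ have the same source. We show, in topological order of $Z$, that they have the same $r$-arc out of $v$, or both have none, for each $r\in\rho(v)$.

Fix a path in $Z$ from the source to $v$, and let its earlier nodes return the labels along it. Let $v$ return $r$ and all other nodes return Running. By induction both structures follow the path to $v$. Each then selects $v$ if it has no $r$-arc there. Otherwise it selects the head of that arc, which is off the path by acyclicity. The selections agree, so the arcs agree. ∎

**Proof of Theorem 4.4.** Let $Y$ be a completion and $X$ a module of $Y$. We check that $X$ is a region of $Z$.

Condition (R1) holds because $Y$ contains $Z$ and has the same source. For (R2), suppose that $\delta(v,r)$ is a node $y\notin X$ for some $v\in X$. Every $x\in X$ has an $r$-arc in $Y$ into $X\cup\{y\}$, and this arc belongs to $Z$ whenever $r\in\rho(x)$. So $y$ is the only $r$-exit. If there is no such $y$, only $\bot$ can be an $r$-exit. Condition (R3) holds because a sink of $Y[X]$ would otherwise have parallel arcs.

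A hierarchy of modules of $Y$ is thus a hierarchy of regions. If $C$ is a child of $X$, its exits in $X$ are the entries of distinct other children. Its out-degree in the quotient is therefore at least $\deg_X(C)$. Hence some hierarchy of regions has width at most $\operatorname{ess}(Y)$.

Conversely, take a hierarchy of regions. For a non-leaf member $X$, form a graph $Q_X$ on its children, with an $r$-arc $C\to C'$ when the $r$-exit of $C$ lies in $C'$. That exit is the entry of $C'$. By (R2) and (R3), $Q_X$ has distinct labels out of each node and no parallel arcs. It is acyclic, since each arc gives a path in $Z$ between the two entries. Every child has an incoming arc except the one containing the entry of $X$. So $Q_X$ is a decision structure, and its cyclomatic complexity is the cost of $X$.

Define $Y_X$ from the leaves upwards, starting with single nodes. Take the union of the $Y_C$ over the children $C$ of $X$. For each $r$-arc $C\to C'$ of $Q_X$, add an $r$-arc to the entry of $C'$ from every node of $C$ that has no $r$-arc in $Y_C$. This is module expansion [1, Definition 6.10]. It gives a decision structure whose source is the entry of $X$, in which the children are modules with quotient $Q_X$.

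We claim that for $v\in X$ and $r\in\rho(v)$, the structure $Y_X$ has an $r$-arc out of $v$ exactly when $\delta(v,r)\in X$, and that its head is $\delta(v,r)$. Let $C$ be the child containing $v$. If $\delta(v,r)\in C$, this follows by induction. Otherwise $\delta(v,r)$ is the $r$-exit of $C$ and $v$ has no $r$-arc in $Y_C$, so the claim follows from the construction.

Thus $Y_{N(Z)}$ is a completion. The given hierarchy is a hierarchy of its modules, with the same width. ∎

**Proof of Theorem 4.5.** Call a region *good* if it is a singleton, or can be partitioned into two or more good regions at cost at most $c$. By Theorem 4.4, $\operatorname{ess}^*(Z)\le c$ exactly when $N(Z)$ is good. We show by induction on size that Algorithm 1 marks exactly the good regions.

A region consists of the nodes reachable from its entry while avoiding its exits, so step 2 finds every region. In a partition of $X$ of cost at most $c$, each part $C$ has $\deg_X(C)\le\min(c,k)$. So each good part is a candidate.

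A region is a connected subtree of the dominator tree, rooted at its entry. To see this, let $v$ be one of its other nodes. The entry dominates $v$, so $\operatorname{idom}(v)$ lies on a path from the entry to $v$, and such a path stays in the region.

Let $D(u)$ be the set of nodes of $X$ dominated by $u$. In a partition of $D(u)$ into candidates, the part $C$ containing $u$ has entry $u$. Every other part lies in exactly one of the sets $D(v)$ with $v\in X\setminus C$ and $\operatorname{idom}(v)\in C$, and these sets can be partitioned independently. Hence $g(u)$ is the least value of $\sum_C\max(\deg_X(C)-1,0)$ over partitions of $D(u)$ into candidates. For the entry $e$ of $X$ we have $D(e)=X$, so $X$ is marked exactly when it is good.

There are at most $n^{k+1}$ regions. For each we form at most $n^{\min(c,k)+1}$ sets. Each set is built, looked up and evaluated in time $O(kn)$, with regions stored in a trie by their characteristic vectors. Recording the minimising candidates gives a hierarchy, and the proof of Theorem 4.4 turns it into a completion. ∎

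### B.3 Section 5 proofs

**Proof of Lemma 5.2.** The letters are $\mathtt a,\mathtt b,\mathtt c,\#_1,\dots,\#_q$. For $S\subseteq\{1,\dots,d\}$, let $G(S)$ be the concatenation of $d$ pieces, where piece $j$ is $\mathtt{abc}$ if $j\in S$ and $\mathtt{bc}$ otherwise.

Write list $i$ as $S_i(p)$, indexed by addresses $p\in\{0,\dots,B-1\}^q$. For a full address put $W_i(p)=G(S_i(p))$. For a prefix $p$ of length $q-\ell$, with $\ell\ge1$, put
$$W_i(p)=W_i(p,0)\ \#_\ell\ W_i(p,1)\ \#_\ell\cdots\#_\ell\ W_i(p,B-1).$$
Let $T=m(B-1)$, let $V_0$ be empty, and define
$$V_\ell=(V_{\ell-1}\#_\ell)^T\,V_{\ell-1},\qquad U_0=(\mathtt a\,\mathtt b^m\mathtt c^m)^d,\qquad U_\ell=\#_\ell^T\,U_{\ell-1}\,\#_\ell^T.$$
Take $U=U_q$ and $w_{m+1}=V_q$. For $i\le m$, let $w_i$ be $W_i$ of the empty prefix. The length bounds follow directly.

We prove the following by induction on $\ell$. For prefixes $p_1,\dots,p_m$ of length $q-\ell$, the words $W_1(p_1),\dots,W_m(p_m),V_\ell$ cover $U_\ell$ if and only if the prefixes extend to addresses of sets with union $\{1,\dots,d\}$.

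Let $\ell=0$. The words together contain as many letters $\mathtt b$ and $\mathtt c$ as $U_0$, so a covering uses them all. These two letters alternate in each word, so no word supplies two letters to one run. Each of the $m$ non-empty words therefore supplies its $j$-th $\mathtt b$ and $j$-th $\mathtt c$ to the $j$-th runs. The $j$-th $\mathtt a$ of $U_0$ must then come from piece $j$ of some word, so $j$ lies in the union. Conversely, if every $j$ lies in the union, this description gives a covering.

Let $\ell\ge1$. The words together contain $m(B-1)+T=2T$ copies of $\#_\ell$, so a covering uses them all. Each word supplies an initial portion of its copies to the first run and the rest to the second. Its contribution to $U_{\ell-1}$ therefore lies within a single one of its sub-blocks. This extends each prefix by one digit, and the induction hypothesis applies.

Conversely, suppose the prefixes extend to a solution with next digits $y_1,\dots,y_m$. Let word $i$ supply $y_i$ copies of $\#_\ell$ to the first run, and let $V_\ell$ supply $T-\sum_i y_i$ copies, a number between $0$ and $T$. By induction the next sub-blocks cover $U_{\ell-1}$. The remaining $T$ copies fill the second run. ∎

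**Proof of Lemma 5.4.** The members containing $u_0$ form a chain from $\{u_0\}$ to $N(Z)$, and all are closed. For such a member $X$, let $\lambda(X)$ be the largest $j$ with $u_j\in X$. Along the chain, $\lambda$ rises from $0$ to $L$.

For $j\ge2$ there are two paths from $u_0$ to $u_j$ with no common internal node. One runs through the even-indexed nodes $u_i$, and the other through $h_0$ and the odd-indexed ones. The path of the opposite parity to $j$ finishes through $h_{j-1}$. Hence a region containing $u_j$ but not $u_0$ has entry $u_j$.

Let $X'\subset X$ be consecutive members of the chain, and let $\lambda(X')+2\le j\le\lambda(X)-2$. Then $u_j,u_{j+1},u_{j+2}$ are the entries of three different children of $X$. The child containing $u_j$ has at least two exits in $X$: the node $u_{j+2}$, and either $h_j$ or $u_{j+1}$.

Each such $j$ adds at least 1 to the cost of $X$, which is therefore at least $\lambda(X)-\lambda(X')-2$. So $\lambda$ rises in steps of at most $t+2$.

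Each stage has $t+2$ consecutive idle hooks, so for some member $X_\sigma$ the number $\lambda(X_\sigma)$ is the index of an idle hook of stage $\sigma$. Being closed, $X_\sigma$ contains all hooks of smaller index and none of larger index. These members increase with $\sigma$. ∎

**Proof of Theorem 5.5.** The counts of values and nodes follow from the construction. We use Theorem 4.4 in both directions.

*A hierarchy of width at most $t$ gives a covering.* Take $X_1\subset\dots\subset X_{2|U|}$ from Lemma 5.4. Consider a long track, or a lock of stage $\sigma$. Its opening hook is in $X_\sigma$. Its closing hook is not, so neither is its last node. The track therefore has a first node outside $X_\sigma$, which we call its *front*. Fronts are waiting, so by Lemma 5.3 they have distinct colours.

At $X_{2s-1}$ a lock has colour $\pi_0$. The front of the filler thus has colour $\pi_i$ for some $i\ge1$, and so the front of track $i$ is a letter node. Every letter except $U[s]$ is the colour of a lock. This front is therefore an occurrence of $U[s]$ in $w_i$, and we assign position $s$ to it.

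Suppose positions $s<s'$ are assigned to the same word. The front of its track never moves backwards as $\sigma$ increases. At $X_{2s}$ it is not a letter node, because all letters are locked. So the occurrence assigned to $s'$ is strictly later than the one assigned to $s$. The assignment is a covering.

*A covering gives a hierarchy of width 1.* We grow a closed set from $\{u_0\}$ to $N(Z)$, keeping the waiting colours distinct. Each step is of one of two kinds:

- add a single node whose predecessors are all present;
- *advance* a long track to a later node $y$, by adding the part of the track from its waiting node up to, but excluding, $y$.

Clock nodes are added in the order $h_0,u_1,h_1,u_2,\dots$. The waiting clock nodes always lie among some $h_j,u_{j+1},u_{j+2}$, which have distinct colours not used on tracks. The last node of each track is added just after its closing hook.

Once the long tracks are open, the filler waits at colour $\pi_0$ and each track $i$ at colour $\pi_i$. Call this the *home* pattern. It does not conflict with the locks of an even stage.

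Just before the first hook of stage $2s-1$, no lock is waiting. Suppose the covering takes $U[s]$ from $w_i$. Advance track $i$ to that occurrence, which frees $\pi_i$. Then advance the filler to the node of colour $\pi_i$ in its $s$-th period, which frees $\pi_0$. The locks of this stage now cause no conflict.

After these locks have been added, advance the filler to its next $\pi_0$, and then track $i$ to its next $\pi_i$. This restores the home pattern. After the last stage, advance each long track to its last node if it is not already there, and finish the clock.

By Lemma 5.3 every set produced is a region. Give it two children: the previous set, and the part just added. That part is a single node or a path with one exit, so it is a region. If it is not a singleton, give it its singletons as children.

The previous set has just one exit in the new set, namely the first node added. The added part has none, because the previous set is closed. Within the added part, each singleton has at most one exit. So every member has cost 1. ∎

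**Proof of Theorem 5.6.** Combining Lemma 5.2 with Theorem 5.5 gives $k=m+q+8$ return values, and $|\rho(v)|\le2$ at every node.

For (1) and (2), take a graph $G$ and an integer $m\le|V(G)|$. Put $q=1$ and $B=d=|V(G)|$, and let each list consist of the closed neighbourhoods of $G$. The sets can be chosen exactly when $G$ has a dominating set of size at most $m$.

The resulting structure has $k=m+9$ and $n\le Pt$, where $P$ is an integer polynomial in $|V(G)|$ that does not depend on $t$. Choose $t=P^{\lceil1/\varepsilon\rceil}$. Then $n\le t^{1+\varepsilon}$, so $n^{1-\varepsilon}\le t$. The reduction takes polynomial time and increases the parameter by 9. Both statements follow from Section 3.3.

For (3), put $q=\lfloor1/\varepsilon\rfloor+1$ and $m=k-q-8$. Then $q\varepsilon>1$, $m\ge2$ and $k-1/\varepsilon-10\le m-1$.

Take a formula of any fixed clause width, with $\nu$ variables and $d$ distinct clauses, so that $d=\nu^{O(1)}$. Pad the variables and split them into $m$ groups of $q\lceil\nu/(mq)\rceil$ each. Put $B=2^{\lceil\nu/(mq)\rceil}$. For each of the $B^q$ assignments to group $i$, list $i$ contains the set of clauses that this assignment satisfies. The sets can be chosen exactly when the formula is satisfiable.

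Take $t=B^{q-1}$. With constants depending only on $k$,
$$n=O(dB^q)\le 2^{\nu/m}\,\nu^{O(1)},$$
and the explicit definitions above let us write out the structure in time $2^{\nu/m}\nu^{O(1)}$. Since $q(1-\varepsilon)<q-1$ and $B$ is exponential in $\nu$, we have $n^{1-\varepsilon}\le t$ for all large $\nu$.

An algorithm as in (3) would thus decide satisfiability in time $2^{(1-1/m)\nu}\nu^{O(1)}$. Since $m$ does not depend on the clause width, this contradicts SETH. ∎

**Proof of Theorem 5.7.** Use the last reduction with $q=1$, $m=k-9\ge2$ and $t=c$. Satisfiable formulas give $\operatorname{ess}^*=1$, and unsatisfiable ones give $\operatorname{ess}^*>c$. An $O(n^{m-\eta})$ algorithm would decide satisfiability for every fixed clause width in time $\big(2^{\nu/m}+2^{(1-\eta/m)\nu}\big)\nu^{O(1)}$, contradicting SETH. ∎
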